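# The Price of Partial Synchrony for Crash-Tolerant Consensus among Rational Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus among $n$ agents who have preferences over the decision, when up to $f$ of them may crash ($1\le f<n/2$) and messages may be late until some unknown time. The *gain* of a protocol is the most that a deviating agent can add to its expected utility, normalized to $[0,1]$, in the worst case over preferences, crashes and delays. We show that every protocol has positive gain, even with randomness, signatures and a common clock, and even if the agent only postpones messages.

For two values we determine the infimum of the gain exactly: it is $1/(2(n-2f))$ if $n\le 3f$, and $0$ if $n>3f$. In the first range, the infimum for coalitions of $c<n-f$ like-minded agents is $1/(2\lceil (n-2f)/c\rceil)$. In the second, gain $\varepsilon$ costs $\Theta(1/\varepsilon)$ rounds for fixed $n$. The matching protocols use a public random string independent of the crashes and delays, and the one for $n>3f$ also uses signatures and the clock. With three or more values and unrestricted preferences, or with two colluders who share a private channel, the infimum is positive for every $n$ and $f$.

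## 1 Introduction

A consensus protocol lets a group of processes settle on one of their proposals even though some of them crash. When the processes belong to different parties, each party may care which proposal wins, and may alter its code accordingly. Bei, Chen and Zhang [5] introduced consensus protocols that resist such *strategic manipulations* together with crash failures. Their agents deviate only when the deviation cannot endanger consensus. In synchronous systems, they obtain protocols in which no such deviation is profitable.

Deployed protocols such as Paxos [14] do not assume synchrony. They allow messages to be late for an unknown period, as in the model of partial synchrony [8]. Bei et al. leave systems without synchrony to future work. Their defenses treat a missing message as evidence, which it no longer is once messages can be late.

A small example shows the difficulty. Take three agents, of whom one may crash. Agent 1 prefers the value $0$, agent 2 prefers $1$, and the messages of agent 3 are slow. Since agent 3 may have crashed, the first two agents must decide without it. One of them, say agent 2, loses with probability at least $1/2$.

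Now suppose that agent 3 also prefers $1$, and let agent 2 leave the messages of agent 1 unread for a long but fixed time. Agents 2 and 3 then run as if agent 1 had crashed, so they decide $1$. The manipulation looks like a slow link. It also carries no risk: if agent 3 has really crashed, agent 2 reads its messages later and consensus is still reached.

In this paper we ask how far more agents, more rounds, randomness and signatures can reduce this profit. We call the largest increase in expected utility available to a deviator the *gain* of the protocol. Gain zero means that the protocol is an ex post equilibrium. For $1\le f<n/2$, our contributions are as follows.

- **No exact equilibrium exists.** Every consensus protocol for partial synchrony has positive gain. The manipulator is a single agent who only postpones messages, in a run without crashes (Theorem 1).

- **For two values and $n>3f$, the gain can be arbitrarily small.** With a public random string, signatures and a common clock, we limit the gain of a single agent to $8/K$. The protocol takes $K+2$ rounds when nothing fails or is late (Theorem 2). For fixed $n$, this tradeoff is optimal up to a constant factor.

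- **For two values and $n\le 3f$, the infimum of the gain is exactly $1/(2(n-2f))$.** For coalitions of $c<n-f$ agents who prefer the same value, it is $1/(2\lceil(n-2f)/c\rceil)$ (Theorems 3 and 4). The matching protocol uses a public random string and no cryptography.

- **A third value or a private channel rules out vanishing gain.** With at least three values and unrestricted preferences, or with two colluders who can bypass the network, the infimum is positive for every $n$ and $f$ (Theorems 5 and 6).

In particular, with the customary $n=2f+1$ replicas, every protocol lets some agent raise its winning probability by essentially $1/2$. For binary consensus, the gain can be driven to zero exactly when $n>3f$. This is the threshold familiar from Byzantine agreement, although here all failures are crashes and only one agent deviates.

### 1.1 Related work

The closest work is [5], from which we take the preference model, the restriction to like-minded colluders, and the notion of a risk-free ("legal") deviation. Halpern and Vilaça [13] allow risky deviations. For synchronous systems, they show that *fair* consensus has no ex post equilibrium if one agent may crash, and they construct an equilibrium under a prior on failures. Bei et al. also show that risky deviations rule out deterministic equilibria with three or more values. In both impossibility proofs, an agent conceals the last message of a crashing agent. Theorem 1 needs neither fairness nor three values, and its deviation is risk-free.

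Abraham, Dolev and Halpern [3] obtain ex post equilibria for asynchronous leader election without failures. Abraham, Dolev, Geffner and Halpern [2] implement mediators asynchronously. They start from equilibria in which faulty agents cannot lower anyone else's payoff, a premise that fails for consensus, as observed in [5].

Ranchal-Pedrosa and Gramoli [15] combine crashes, rationality and partial synchrony. Their agents profit from disagreement and have no preference among proposals. Abraham et al. [1] analyze leaders of a particular protocol who delay proposals to earn larger rewards. We know of no earlier determination of the optimal gain for agents who prefer particular decisions in this model.

Several ingredients of our proofs are classical. Silencing the receiver of a critical message comes from Fischer, Lynch and Paterson [10]. Comparing nearly equal levels with a random threshold is the idea behind the coordinated attack protocol of Varghese and Lynch [16]. We also use quorum-driven levels as in threshold logical clocks [11], threshold amplification as in Bracha [7], and graded decisions as in Feldman and Micali [9].

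**Paper organization.** Section 2 gives the model and shows that exact equilibria do not exist. Section 3 presents the two protocols. Section 4 proves the remaining lower bounds and combines the results. Section 5 lists open problems.

## 2 Modeling consensus with crash failures, delays and strategic manipulations

### 2.1 System model

There are $n$ agents, and $1\le f<n/2$ throughout. Time proceeds in rounds $1,2,\ldots$, and every agent knows the current round. In each round, an agent sends a finite collection of messages to each agent, itself included. It then receives the messages that arrive in this round, updates its state, and may decide. A receiver learns the sender and the content of a message. The network does not tell it when the message was sent.

An *environment* $E$ consists of two parts.

- A set of at most $f$ *faulty* agents, each with a crash round. A faulty agent sends in its crash round and does nothing afterwards. The other agents are *correct*.
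- A *schedule* $\sigma$. Whatever $i$ sends to $j$ in round $t$ arrives in round $\sigma(i,j,t)\ge t$. The value $\infty$, meaning loss, is allowed only if $i$ is faulty. Always $\sigma(i,i,t)=t$.

The environment is *partially synchronous* if $\sigma(i,j,t)=t$ for all $i,j$ and all sufficiently large $t$. We identify a failure-free environment with its schedule. We write $\sigma^\circ$ for the failure-free environment in which every message arrives in the round it is sent. An agent *crashes initially* if it crashes in round 1 and all its messages to others are lost.

A protocol may use private coins, a public random string, and ideal signatures, which can be copied once received but cannot be forged. All randomness is independent of the environment and the preferences.

### 2.2 Rational consensus and manipulation gain

Let $V$ be a finite set of at least two values. The *type* $\theta_i$ of agent $i$ is a strict order on $V$, and $\theta$ denotes the vector of types.

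**Definition 1 (consensus protocol).** A protocol is a *consensus protocol* if the following hold with probability 1, for every $\theta$ and every partially synchronous environment.

- *Termination:* all correct agents decide.
- *Uniform Agreement:* all decisions, including those of faulty agents, are equal.
- *Validity:* the decision is the top choice of some agent.

A *utility function* for $i$ is a map $u_i:V\to[0,1]$ that represents $\theta_i$, with value 1 on its top choice and 0 on its last choice. In a run, $i$ receives $u_i(d)$ if $i$ is correct, all correct agents decide, and all decisions equal $d$. Otherwise it receives 0.

A *coalition* is a set of agents with the same top choice. Its members may replace their algorithms arbitrarily, and the other agents are *honest*. An *honest run* is one in which nobody deviates.

**Definition 2 (gain).** The *gain* $\gamma_c(P)$ of a consensus protocol $P$ is the supremum of the increase in expected utility that a member of a coalition of size at most $c$ obtains from a deviation of the coalition. The supremum ranges over types, utility functions, partially synchronous environments, coalitions and deviations.

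**Definition 3 (delaying strategy).** An agent uses a *delaying strategy* if it follows the protocol except for finitely many postponements of the following two kinds, each with fixed $j$, $t$ and $T\ge t$:

- it sends to $j$ in round $T$ what it should send to $j$ in round $t$;
- it hands to its algorithm in round $T$ what arrives from $j$ in round $t$.

We write $\gamma^{\rm d}_c(P)$ for the gain restricted to delaying strategies and failure-free environments. Clearly $\gamma^{\rm d}_c(P)\le\gamma_c(P)$.

**Lemma 1.** *Suppose that some agents use delaying strategies in a partially synchronous environment $E$. Then all algorithms behave as in the honest run in some partially synchronous environment $E'$ with the same crashes. In particular, consensus is preserved.*

**Proof.** Suppose $i$ postpones its round-$t$ messages to $j$ until round $T$. Set their arrival round to $\sigma(i,j,T)$, or to $\infty$ if $i$ crashes before round $T$. Next, suppose $i$ postpones until round $T$ what arrives from $j$ in round $t$. Change every arrival round equal to $t$ on that link to $T$. Only finitely many entries of the schedule change, and only messages of faulty agents are lost. ∎

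We say that these agents can *turn $E$ into $E'$*.

Fix two types that are reverses of each other, and call their top choices $0$ and $1$. Unless stated otherwise, all agents have one of these two types, so by Validity the decision is $0$ or $1$. A *$b$-agent* has top choice $b$, and $\bar b=1-b$. Let $p_b(\theta,E)$ be the probability that the honest run decides $b$. If at most $c$ $b$-agents can turn a failure-free $\sigma$ into $\sigma'$, then

$$p_b(\theta,\sigma')\le p_b(\theta,\sigma)+\gamma^{\rm d}_c(P). \tag{1}$$

**Lemma 2.** *Let $E$ and $E_T$, for all large $T$, be partially synchronous. Suppose that, for every outcome of the randomness, the correct agents of $E$ have the same views before round $T$ under $(\theta_T,E_T)$ as under $(\theta,E)$. Then $p_b(\theta_T,E_T)\to p_b(\theta,E)$ as $T\to\infty$.*

**Proof.** By Termination under $(\theta,E)$, these agents decide before round $T$ with probability tending to 1. They then decide the same value under $(\theta_T,E_T)$, and Uniform Agreement fixes the outcome. ∎

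### 2.3 Nonexistence of exact equilibria

We say that a link is *held until $T$* if all messages sent on it before round $T$ arrive in round $T$. For a consensus protocol $P$, let $\delta_R$ be the largest probability, over $\theta$, that nobody has decided by the end of round $R$ in the honest run under $\sigma^\circ$.

**Theorem 1.** *For every consensus protocol $P$ and every $R\ge1$,*

$$nR\,\gamma^{\rm d}_1(P)+\delta_R\ \ge\ \frac1{2\lceil n/f\rceil}.$$

*Consequently $\gamma^{\rm d}_1(P)>0$.*

**Proof.** Put $\varepsilon=\gamma^{\rm d}_1(P)$. All schedules in this proof are partially synchronous and, unless stated otherwise, failure-free. We first show that for all $\theta$, $b$ and $\sigma$,

$$p_b(\theta,\sigma^\circ)\le p_b(\theta,\sigma)+nR\varepsilon+\delta_R. \tag{2}$$

Write $p(\cdot)$ for $p_b(\theta,\cdot)$. List the pairs (round, agent) lexicographically. Let $\mathcal S_r$ be the set of schedules in which, for each of the first $r$ pairs $(t,j)$, everything sent to $j$ in round $t$ arrives in round $t$. Define

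$$\psi_r=\inf_{\sigma\in\mathcal S_r}p(\sigma).$$

We claim that $\psi_r\le\psi_{r-1}+\varepsilon$. Let $(t,j)$ be the $r$-th pair. For $\sigma\in\mathcal S_{r-1}$, let $\sigma^+\in\mathcal S_r$ be obtained by making the round-$t$ messages to $j$ arrive in round $t$. Fix $\sigma\in\mathcal S_{r-1}$.

*Case 1: $j$ is a $\bar b$-agent.* Under $\sigma^+$, the messages arriving at $j$ in round $t$ are exactly those sent in round $t$, because all earlier messages were on time. By postponing them, $j$ turns $\sigma^+$ into $\sigma$. Inequality (1) gives $1-p(\sigma)\le1-p(\sigma^+)+\varepsilon$. Hence $\psi_r\le p(\sigma)+\varepsilon$.

*Case 2: $j$ is a $b$-agent.* Take $T>t$ so large that $\sigma$ has no delays from round $T$ on. Let $j$ postpone to round $T$ everything it should send to others in rounds $t+1,\ldots,T-1$. This turns $\sigma$ into a schedule $\sigma_T\in\mathcal S_{r-1}$, and $p(\sigma_T)\le p(\sigma)+\varepsilon$ by (1).

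Let $E$ agree with $\sigma$, except that $j$ crashes in round $t+1$ and its messages of that round to others are lost. The schedules $\sigma_T$ and $(\sigma_T)^+$ differ only in what $j$ receives after sending its round-$t$ messages. So before round $T$, the other agents have the same views under $\sigma_T$, $(\sigma_T)^+$ and $E$. By Lemma 2, $p((\sigma_T)^+)-p(\sigma_T)\to0$. Again $\psi_r\le p(\sigma)+\varepsilon$.

Taking the infimum over $\sigma$ proves the claim. Every schedule in $\mathcal S_{nR}$ agrees with $\sigma^\circ$ during the first $R$ rounds. Therefore

$$p(\sigma^\circ)-\delta_R\le\psi_{nR}\le\psi_0+nR\varepsilon,$$

which proves (2).

Now let $\theta$ and $\theta'$ differ only on a set $A$ of at most $f$ agents. Starting from $\sigma^\circ$, hold all links leaving $A$ until $T$. By Lemma 2, applied with $A$ crashing initially, the probabilities of deciding 1 under $\theta$ and under $\theta'$ have the same limit. Using (2) for both values of $b$, we get

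$$|p_1(\theta,\sigma^\circ)-p_1(\theta',\sigma^\circ)|\le2(nR\varepsilon+\delta_R).$$

We can pass from all $0$-agents to all $1$-agents in $\lceil n/f\rceil$ such steps. By Validity, $p_1$ goes from 0 to 1, which gives the stated inequality. Finally, $\delta_R\to0$ by Termination, so $\varepsilon=0$ is impossible. ∎

### 2.4 Explanation of the solution concept

**Remark 1 (on risk-free and risky deviations).** In [5], a violation of consensus has utility $-\infty$, and only deviations that always preserve consensus count. In [13], all deviations count. Our matching bounds hold under either convention: Theorems 1 and 4 use only delaying strategies, which are risk-free by Lemma 1, while Theorems 2 and 3 allow all deviations. In particular, no $(1,f)$-resilient consensus protocol in the sense of [5] exists under partial synchrony.

**Remark 2 (on the public random string).** For a deterministic protocol, $p_b$ is always 0 or 1, so Theorem 1 gives gain 1. Some randomness is therefore necessary. Our protocols need no secrecy for it, and the deviators may read the public string at the start.

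**Remark 3 (on misreported types).** As in the proof of the dictatorship theorem of [5], an agent may run the protocol with a false type and is not penalized for doing so. This matters only in Theorem 5.

## 3 Consensus protocols with optimal gain

In this section $V=\{0,1\}$, and $K\ge1$ is an integer parameter. The results hold in all environments, whether or not they are partially synchronous.

Each protocol has two components. An *estimator* gives every agent a number that measures the standing of the two values. The common component Alg-Decide converts this number into a decision. Honest agents ignore ill-formed messages. In the analysis, the variables of a crashed agent keep their last values.

### 3.1 Component Alg-Decide

An estimate is an integer $x\in\{0,\ldots,K\}$. It gives *support* $x$ to the value 1 and support $K-x$ to the value 0. An estimator is *proper* if the following hold in every honest run:

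- (E1) every correct agent outputs an estimate;
- (E2) any two estimates differ by at most 4;
- (E3) if all agents are $b$-agents, every estimate gives $b$ support $K$.

We use Ben-Or's binary consensus protocol [6] (see [4] for a proof). With $f<n/2$ crashes and arbitrary finite delays and starting times, it has three properties: all outputs are equal, the output is the input of some participant, and every correct agent outputs with probability 1. A lost message of a faulty agent acts like one that arrives too late to be used. If all agents start together with equal inputs and there are no delays, the protocol takes two rounds.

> **Algorithm 1: Alg-Decide**
>
> 1. Read $\rho$, uniform in $\{1,\ldots,K\}$, from the public string.
> 2. When the estimator outputs $x$, start Ben-Or's protocol with input 1 if $x\ge\rho$, and with input 0 otherwise. Until then, buffer its messages.
> 3. If $x\ge\rho+4$, decide 1. If $x<\rho-4$, decide 0. Otherwise, decide the output of Ben-Or's protocol.
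> 4. In all cases, keep running the estimator and Ben-Or's protocol.

Our estimators are deterministic once their parameters are fixed. They use neither $\rho$ nor the messages of Ben-Or's protocol.

**Lemma 3.** *A proper estimator combined with Alg-Decide is a consensus protocol. Moreover, fix the types, the environment, the parameters of the estimator, and a coalition of fewer than $n-f$ $b$-agents. Suppose that*

- *in the honest run, every estimate gives $b$ support at least $y$;*
- *in every run in which the coalition deviates, every honest agent's estimate gives $b$ support at most $y'$.*

*Then a correct colluder gains at most $(y'-y+4)/K$ in expectation.*

**Proof.** Termination follows from (E1). If some estimate is at least $\rho+4$, then by (E2) all estimates are at least $\rho$. So all inputs to Ben-Or's protocol are 1, and every decision is 1. Symmetrically, if some estimate is below $\rho-4$, every decision is 0. In the remaining case, all decisions come from Ben-Or's protocol. This proves Uniform Agreement.

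Whenever all inputs to Ben-Or's protocol equal $b$, the decision is $b$. With (E3), this gives Validity. It also shows that the honest run decides $b$ with probability at least $y/K$.

By step 3, an honest agent with estimate $x$ can decide 1 only if $\rho\le x+4$, and can decide 0 only if $\rho>x-4$. This holds whatever the colluders do inside Ben-Or's protocol. Hence there are at most $y'+4$ values of $\rho$ for which an honest agent can decide $b$ in a deviating run. Some agent is both honest and correct, so a colluder receives positive utility only for those values. ∎

### 3.2 Alg-Race: Vanishing gain for $n>3f$

In Alg-Race, the $0$-agents and the $1$-agents climb separate ladders of $K$ levels. Each step needs $f+1$ members of the same side. The two sides are compared by the *dates* at which they reached their levels, and not by when this news arrives.

A *$b$-stamp* is a tuple $\langle b,i,\ell,t\rangle$ signed by $i$, with level $\ell\in\{1,\ldots,K\}$ and date $t\ge0$. A set of $b$-stamps is *closed* if, whenever it contains a stamp of level $\ell>1$, it contains stamps of level $\ell-1$ from $f+1$ different signers.

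> **Algorithm 2: Estimator of Alg-Race for a $b$-agent $i$**
>
> Initially $Z_i=\{\langle b,i,1,0\rangle\}$.
>
> *Phase I of round $t$.* Send to all agents a *report* containing $Z_i$ and the label $t-1$.
>
> *Phase II of round $t$.*
> 1. For each arriving report whose set is a closed set of $b$-stamps, add that set to $Z_i$.
> 2. For $\ell=2,\ldots,K$ in order: if $Z_i$ has level-$(\ell-1)$ stamps from $f+1$ signers and $i$ has not signed level $\ell$, add $\langle b,i,\ell,t\rangle$ to $Z_i$.
> 3. For $v\in\{0,1\}$ and $r\ge0$, let $\hat h_v(r)$ be the highest $\ell$ such that the reports received so far contain level-$\ell$ $v$-stamps from two signers, both dated at most $r$. If there is no such $\ell$, let $\hat h_v(r)=0$.
> 4. Call $\tau\ge0$ *ready* if reports labeled at least $\tau$ have arrived from $n-f$ agents and $\hat h_0(\tau)+\hat h_1(\tau)\ge K$. In the first round in which some $\tau$ is ready, take the least one and output
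> $$x=\max_{0\le r\le\tau}\ \min\{\hat h_1(r),\,K-\hat h_0(r)\}.$$

The set $Z_i$ is always closed, and an honest $b$-agent never forwards a $\bar b$-stamp.

Fix the types and the environment. In the honest run, let $Z_i(t)$ be the value of $Z_i$ after round $t$. Let $h_v(t)$ be the highest level of a $v$-stamp signed by then, or 0 if there is none. Define

$$x^*=\max_{t\ge0}\ \min\{h_1(t),\,K-h_0(t)\}.$$

For sets of stamps, write $W\preceq W'$ if every (signer, level) pair that occurs in $W$ also occurs in $W'$. The next lemma says that a deviator can neither slow down the other side nor speed up its own.

**Lemma 4.** *Let one $b$-agent $j$ deviate, and let $Z'_i(t)$ denote the sets of the honest agents in that run. For all $t\ge0$:*

*(a) $Z_i(t)\preceq Z'_i(t)$ for every $\bar b$-agent $i$;*

*(b) $Z'_i(t)\preceq Z_i(t)$ for every $b$-agent $i\ne j$;*

*(c) $W\preceq Z_j(t)$ for every closed set $W$ of $b$-stamps that $j$ sends in round $t+1$.*

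**Proof.** We use induction on $t$. The two runs have the same crashes and arrival rounds, and steps 1 and 2 are monotone with respect to $\preceq$. Statements (a) and (b) are clear for $t=0$.

(a) In the honest run, $i$ merges only reports of $\bar b$-agents. These agents are honest in both runs. By induction, their reports in the deviating run dominate those in the honest run.

(b) Every set that $i$ merges in the deviating run comes from a $b$-agent, possibly $j$. By (b) and (c) for earlier times, it is dominated by the report that the same agent sends in the same round of the honest run. That report reaches $i$ in the same round and is merged.

(c) Any stamp in $W$ with a signer other than $j$ reached $j$, by the end of round $t$, in a report of an honest $b$-agent. By (b) for earlier times, its (signer, level) pair occurs in $Z_j(t)$.

For the stamps signed by $j$, use a second induction on the level. Level 1 is clear. If $W$ contains a stamp of $j$ of level $\ell>1$, then it contains level-$(\ell-1)$ stamps from $f+1$ signers. All these pairs occur in $Z_j(t)$. So in the honest run, step 2 makes $j$ sign level $\ell$ by the end of round $t$. ∎

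**Lemma 5.** *Suppose that nobody deviates, or that one $b$-agent deviates. When an honest agent outputs its estimate using $\tau$, we have for all $t\le\tau$*

$$\hat h_b(t)\le h_b(t)\qquad\text{and}\qquad \hat h_{\bar b}(t)\ge h_{\bar b}(t)-2 .$$

*Consequently, $x\le x^*+2$ if $b=1$, and $x\ge x^*-2$ if $b=0$. In the honest run both bounds hold.*

**Proof.** If nobody deviates, we take $Z'_i=Z_i$ below. Suppose $\hat h_b(t)=\ell>0$. One of the two signers in step 3 is honest, so it really signed level $\ell$ by the end of round $t$. By Lemma 4(b), it also does so in the honest run. Hence $h_b(t)\ge\ell$.

For the second inequality, we may assume $\ell=h_{\bar b}(t)\ge3$. In the honest run, $f+1$ $\bar b$-agents have signed level $\ell-1$ by the end of round $t$. For each such agent $i$, the set $Z_i(t)$ contains level-$(\ell-2)$ stamps from $f+1\ge2$ $\bar b$-agents. By Lemma 4(a), so does $Z'_i(t)$. These signers are honest, so the stamps are dated at most $t$.

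At least one of the $f+1$ agents $i$ is among the $n-f$ agents whose reports make $\tau$ ready. Its report is labeled at least $\tau\ge t$, so it contains $Z'_i(t)$. Hence $\hat h_{\bar b}(t)\ge\ell-2$.

For $b=1$, the bound $x\le x^*+2$ now follows term by term. For $b=0$, let $t^*$ attain the maximum that defines $x^*$. If $t^*\le\tau$, the term $r=t^*$ gives $x\ge x^*-2$. Otherwise, since $\tau$ is ready, the term $r=\tau$ gives

$$x\ge K-\hat h_0(\tau)\ge K-h_0(\tau)\ge K-h_0(t^*)\ge x^*.$$

This proves the lemma. ∎

**Theorem 2.** *For $n>3f$, Alg-Race (Algorithms 1 and 2) is a binary consensus protocol with $\gamma_1\le8/K$. In the honest run under $\sigma^\circ$, all agents decide within $K+2$ rounds.*

**Proof.** We first check that the estimator is proper. There are at least $2f+1$ correct agents, so $f+1$ of them prefer the same value. By induction on the level, these agents sign all $K$ levels. Every correct agent eventually receives two level-$K$ stamps, and reports from $n-f$ agents labeled at least as late as both. This gives (E1).

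Lemma 5 gives (E2). If there is no $1$-agent, then $\hat h_1\equiv0$ and $x=0$. If there is no $0$-agent, then $\hat h_0\equiv0$ and $\hat h_1(\tau)=K$, so $x=K$. This gives (E3).

Let the deviator be a $b$-agent, and let $w$ be the support that $x^*$ gives to $b$. By Lemma 5, Lemma 3 applies with $y=w-2$ and $y'=w+2$. So a correct deviator gains at most $8/K$, and a faulty one gains nothing.

Under $\sigma^\circ$, the larger side signs level $K$ by the end of round $K-1$. All agents receive the same reports, so they output the same estimate in the same round, no later than round $K$. Ben-Or's protocol then takes two rounds. ∎

### 3.3 Alg-Veto: Optimal gain for $2f<n\le3f$

When $n\le3f$, both sides may have at most $f$ correct members, and the race may never finish. Alg-Veto instead lets one randomly chosen side climb until it is stopped by news of the other side. Colluding climbers can ignore that news. Their advantage is then no larger than that of a smaller quorum, so we choose the quorum size at random.

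The protocol works for every $n>2f$. Let $1\le c<n-f$, and put

$$s=n-2f,\qquad M=\lceil s/c\rceil,\qquad k_r=1+(r-1)c\quad(1\le r\le M).$$

The public string supplies a uniform bit $\beta$ and a uniform index $r\in\{1,\ldots,M\}$, independent of each other and of $\rho$. Set

$$k=k_r,\qquad m=f+k,\qquad a=s-k+1.$$

Then $1\le k\le s$, $1\le a\le s$, and $m+a=n-f+1$. We call the $\beta$-agents *climbers* and the others *vetoers*.

> **Algorithm 3: Estimator of Alg-Veto**
>
> Initially the level is 0. Climbers are *active* and vetoers are *stopped*.
>
> *Phase I of each round.* Send the preferred value, the level and the status to all agents.
>
> *Phase II of each round.*
> 1. Let $\mathit{rec}[j]$ be the highest level received from $j$, or $-1$ if there is none. Let $S$ be the set of agents from which the status *stopped* has been received.
> 2. If a message with preferred value $\bar\beta$ has been received, or if $|S|\ge a$, become stopped permanently.
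> 3. If still active, set the level to $\min\{K,1+\lambda\}$, where $\lambda$ is the $m$-th largest entry of $\mathit{rec}$.
> 4. Let $z$ be the $k$-th largest entry of $\mathit{rec}$. In the first round in which $z=K$ or $|S|\ge n-f$, output the estimate that gives $\beta$ support $z$.

Levels lie in $\{0,\ldots,K\}$ and never decrease, and the level of a stopped agent is final. Every output has $z\ge0$, because $n-f\ge k$. Fix the types, the environment and $\beta$. Let $L_r$ be the highest level reached in the honest run with index $r$, and put $L_0=K$.

**Lemma 6.** *In any run, if $m$ honest agents reach level at least $\ell$, then every honest output has $z\ge\ell$.*

**Proof.** This is clear if $z=K$. Otherwise $|S|\ge n-f$, so $S$ contains at least $m-f=k$ of these $m$ agents. Each of them has reported its final level, which is at least $\ell$. ∎

**Lemma 7.** *The estimator is proper. In the honest run with index $r$, every output satisfies $L_r-1\le z\le L_r$.*

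**Proof.** If at least $a$ correct agents ever stop, then all correct agents stop, and each of them eventually has $|S|\ge n-f$. Otherwise, at least $n-f-(a-1)=m$ correct agents stay active forever. By induction on the level they reach level $K$, and each correct agent eventually has $z=K$. This proves (E1).

Clearly $z\le L_r$. If $L_r\ge1$, then by step 3 some $m$ agents reach level at least $L_r-1$, so Lemma 6 gives $z\ge L_r-1$. This also proves (E2).

If all agents are climbers, nobody stops and $z=K$. If all are vetoers, $z=0$. This proves (E3). ∎

**Lemma 8.** *If a coalition of vetoers deviates, every honest output has $z\ge L_r-1$.*

**Proof.** Compare the honest run $H$ with the deviating run $D$. We show by induction on the round that every climber $i$ satisfies two conditions:

- if $i$ is active in $H$, then it is active in $D$;
- its level in $D$ is at least its level in $H$.

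Suppose $i$ is active in $H$ after the current round. Then it has received nothing from any vetoer in $H$. In $H$, vetoers send in every round until they crash, and the two runs have the same environment. So $i$ has received nothing from any vetoer in $D$ either.

Thus all its messages come from climbers, who are honest. By induction, its set $S$ in $D$ is contained in its set $S$ in $H$, and its entries of $\mathit{rec}$ are at least as large in $D$. Both conditions follow. If instead $i$ is stopped in $H$, its level there does not change, and both conditions persist.

If $L_r\ge2$, then $m$ agents reach level at least $L_r-1\ge1$ in $H$. They are climbers, so they also reach that level in $D$, and Lemma 6 applies. If $L_r\le1$, there is nothing to prove. ∎

**Lemma 9.** *If a coalition $C$ of at most $c$ climbers deviates, every honest output has $z\le L_{r-1}$.*

**Proof.** This is trivial for $r=1$. For $r\ge2$, compare the deviating run $D$ with the honest run $H$ that has index $r-1$. The thresholds in $H$ are $m-c$ and $a+c$. We show by induction on the round that every $i\notin C$ satisfies two conditions:

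- if $i$ is stopped in $H$, then it is stopped in $D$;
- its level in $D$ is at most its level in $H$.

If $i$ stops in $H$ because it hears from a vetoer, it hears from that vetoer in $D$ too. If it stops because $|S|\ge a+c$, then at least $a$ members of $S$ lie outside $C$. By induction, they were also stopped in $D$ when they sent the corresponding messages. In both cases $i$ is stopped in $D$.

If $i$ is active in $D$ after the current round, it is therefore active in $H$. At least $m-c$ of its $m$ largest entries of $\mathit{rec}$ in $D$ belong to agents outside $C$. By induction, these entries are at least as large in $H$, so step 3 preserves the second condition. If $i$ is stopped in $D$, its level there does not change.

Finally, $k>c$, so one of the $k$ largest entries in step 4 belongs to an honest agent. That entry is at most $L_{r-1}$. ∎

**Theorem 3.** *For $n>2f$ and $1\le c<n-f$, Alg-Veto (Algorithms 1 and 3) is a binary consensus protocol with*

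$$\gamma_c\le\frac1{2\lceil(n-2f)/c\rceil}+\frac5K .$$

*The bound also holds if the colluders can communicate privately without delay.*

**Proof.** Lemmas 3 and 7 give consensus. Consider a correct member of a coalition of $b$-agents, and condition on $\beta$ and $r$.

If $\beta=\bar b$, Lemmas 7 and 8 let us apply Lemma 3 with $y=K-L_r$ and $y'=K-L_r+1$. The gain is at most $5/K$.

If $\beta=b$, Lemmas 7 and 9 let us apply it with $y=L_r-1$ and $y'=L_{r-1}$. The gain is at most $(L_{r-1}-L_r+5)/K$. The average over $r$ telescopes to

$$\frac{L_0-L_M}{MK}+\frac5K\le\frac1M+\frac5K .$$

Averaging over $\beta$ gives the bound. Lemmas 8 and 9 place no restriction on what the colluders know, so private communication does not affect it. ∎

### 3.4 Protocol complexity and summary of techniques

**Protocol complexity.** Both estimators send $n^2$ messages per round. In honest runs, a report of Alg-Race contains at most $nK$ stamps, and an estimator message of Alg-Veto has $O(\log K)$ bits.

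The round complexity of Alg-Race is optimal for fixed $n$. By Theorem 1, a protocol that always decides within $R$ rounds under $\sigma^\circ$ has gain at least $1/(2nR\lceil n/f\rceil)$.

**Summary of techniques.** Neither protocol detects or punishes a deviation. Each estimator is monotone: an agent who follows it promptly already does nearly all it can for its preferred value. Delays leave an uncertainty of a constant number of levels, and the random threshold makes this uncertainty matter with probability $O(1/K)$. In Alg-Veto, colluding climbers keep one real advantage, and the random quorum spreads it over $M$ equally likely choices.

## 4 Impossibility of vanishing gain with few agents, many values or private communications

Theorem 2 assumes $n>3f$, two values, and a single deviator. We now show that the first two assumptions are necessary, and that the third cannot be relaxed to two privately communicating colluders. The first result also shows that Alg-Veto is optimal as $K\to\infty$.

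**Theorem 4.** *If $2f<n\le3f$, then for every $c\ge1$ and every consensus protocol $P$,*

$$\gamma^{\rm d}_c(P)\ge\frac1{2\lceil(n-2f)/c\rceil}.$$

**Proof.** Let $s=n-2f$, so $1\le s\le f$. Split the agents into a set $A$ of size $f$ and a set $Q$ of size $f+s\ge2s$. Choose types for $Q$ so that it contains at least $s$ $0$-agents and at least $s$ $1$-agents.

Let $E$ be the environment in which $A$ crashes initially and nothing is delayed. The outcome under $E$ does not depend on the types of $A$. Choose a value $b$ that is decided under $E$ with probability at most $1/2$, and make all members of $A$ $b$-agents. Call the resulting type vector $\theta$. Let $J\subseteq Q$ consist of $s$ $b$-agents, and put $B=Q\setminus J$, so that $|B|=f$.

Fix $\eta>0$. Let $\sigma$ be obtained from $\sigma^\circ$ by holding the links from $A$ to $Q$ until $T_1$, and the links from $B$ to $A$ until $T_2$. Before round $T_1$, the agents of $Q$ have the same views as under $E$, whatever $T_2$ is. As in Lemma 2, we can fix $T_1$ so that

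$$p_b(\theta,\sigma)\le\tfrac12+\eta\qquad\text{for all }T_2 .$$

Let $\sigma'$ be $\sigma$ with the links from $B$ to $J$ also held until $T_2$. Under $\sigma'$, the agents of $A\cup J$ hear nothing from $B$ before round $T_2$. Until then, their views are those of a run in which all agents are $b$-agents, $B$ crashes initially, and the links from $A$ to $Q$ are held until $T_1$. That run decides $b$ by Validity. By Lemma 2, for large $T_2$,

$$p_b(\theta,\sigma')\ge1-\eta .$$

Partition $J$ into $\lceil s/c\rceil$ groups of size at most $c$. Pass from $\sigma$ to $\sigma'$ by holding the links from $B$ to one group at a time. Each group can carry out its own step by postponing incoming messages. So (1) gives

$$\lceil s/c\rceil\,\gamma^{\rm d}_c(P)\ge\tfrac12-2\eta .$$

Since $\eta$ is arbitrary, the theorem follows. ∎

For three or more values, we use a classical result on *decision schemes*, which map profiles of strict orders to distributions on $V$. A scheme is *strategyproof* if no agent can raise its expected utility by misreporting, for any utility function that represents its order.

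**Proposition 1 (Gibbard [12]).** *Let $|V|\ge3$. If a strategyproof decision scheme never selects a Pareto-dominated value, then it is a random dictatorship. That is, there are fixed weights $w_i\ge0$ summing to 1 such that the scheme picks agent $i$ with probability $w_i$ and selects that agent's top choice.*

**Theorem 5.** *Let $|V|\ge3$, and allow all strict orders as types. For every $n$ and $f$, the infimum of $\gamma_1(P)$ over all consensus protocols $P$ is positive.*

**Proof.** Suppose that $\gamma_1(P_N)\to0$ for a sequence of consensus protocols. Let $\varphi_N(\theta)$ be the distribution of the decision of $P_N$ under $\sigma^\circ$. There are finitely many type vectors, so a subsequence converges to a decision scheme $\varphi$.

An agent may run $P_N$ with a false type, so $\varphi$ is strategyproof. By Validity, $\varphi$ selects only top choices, which are never Pareto-dominated. By Proposition 1, it is a random dictatorship. Take an agent $i$ with $w_i\ge1/n$. Let $\theta$ make $i$ a $1$-agent and everyone else a $0$-agent. Then $\varphi(\theta)$ selects $1$ with probability at least $1/n$.

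On the other hand, start from $\sigma^\circ$ and hold the $n-1$ links leaving $i$ until $T$, one link at a time. Each step can be carried out by the receiving $0$-agent. In the final schedule, the probability of deciding $0$ tends to 1 as $T\to\infty$, by Lemma 2 and Validity. By (1), $P_N$ therefore decides $1$ under $(\theta,\sigma^\circ)$ with probability at most $(n-1)\gamma_1(P_N)$. This tends to 0, a contradiction. ∎

Finally, as in Section 4 of [5], suppose that colluders have a private channel on which they can talk between consecutive rounds, regardless of the schedule.

**Theorem 6.** *If colluders have a private channel, every consensus protocol has $\gamma_2\ge1/(2n(n-1))$.*

**Proof.** Put $\varepsilon=\gamma_2$. Let $\sigma$ be a failure-free partially synchronous schedule with no delay on the link from $i$ to $j$. Let $\sigma'$ be $\sigma$ with this link held until $T$. We claim that $|p_1(\theta,\sigma)-p_1(\theta,\sigma')|\le\varepsilon$.

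Each of $i$ and $j$ alone can turn $\sigma$ into $\sigma'$. If they prefer different values, (1) gives both inequalities. If they prefer the same value, (1) gives one of them. The other holds because the pair can turn $\sigma'$ into $\sigma$ by sending the messages of this link over the private channel instead.

Starting from $\sigma^\circ$, holding all links that leave $i$ thus changes $p_1$ by at most $(n-1)\varepsilon$. Once they are held, the effect of the type of $i$ on $p_1$ tends to 0 as $T\to\infty$, by Lemma 2. Hence changing one type changes $p_1(\theta,\sigma^\circ)$ by at most $2(n-1)\varepsilon$. Changing all $n$ types takes $p_1$ from 0 to 1, so $2n(n-1)\varepsilon\ge1$. ∎

Theorems 1 to 5 together give the following characterization.

**Corollary 1.** *Let $1\le f<n/2$. Over all binary consensus protocols in the model of Section 2,*

$$\inf_P\gamma_1(P)=\begin{cases}\dfrac1{2(n-2f)}&\text{if }n\le3f,\\[2mm]0&\text{if }n>3f.\end{cases}$$

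*If $n\le3f$ and $1\le c<n-f$, then $\inf_P\gamma_c(P)=1/(2\lceil(n-2f)/c\rceil)$. If $n>3f$, the infimum is not attained, and for fixed $n$, gain $\varepsilon$ takes $\Theta(1/\varepsilon)$ rounds under $\sigma^\circ$. For a general set $V$ with unrestricted preferences, $\inf_P\gamma_1(P)=0$ if and only if $|V|=2$ and $n>3f$.*

## 5 Conclusion and future directions

Once messages can be late, no crash-tolerant consensus protocol is an exact ex post equilibrium, even for agents who never risk consensus. For two values and a single deviator, we have determined how close a protocol can come, for every $n$ and $f$.

Several questions remain open:

(a) Can private coins replace the public random string, and can Alg-Race do without signatures?

(b) For $n>3f$, can the gain vanish for coalitions that have no private channel?

(c) What are the exact infima in Theorems 5 and 6? Our proof of Theorem 5 gives no explicit constant.

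Beyond the worst-case setting, one can ask what is achievable when agents share a prior distribution on delays, as they share one on failures in [13].
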